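# Advantage of Quantum Machine Learning from Minimal Computational Advantages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamasaki, Isogai, and Murao derived an advantage of quantum machine learning (QML) from any function that is easy for quantum algorithms but hard, on average under the data distribution, for classical algorithms with polynomial advice. We determine how far this condition can be weakened. Call a quantumly computable function *unguessable* if no uniform classical polynomial-time algorithm outputs its value with inverse-polynomial probability on every input. We prove unconditionally that every advantage of QML in their model yields an unguessable function. Conversely, if exponentially hard classical one-way functions exist, every unguessable function yields an advantage of QML, and in a much stronger form. One class of small classical circuits is then quantumly learnable under all distributions, from noisy classical examples and with classical hypotheses. Under every samplable distribution of superlogarithmic min-entropy, classical learners have error close to 1/2 on this class, even with membership queries. We also give variants that use ordinary one-way functions or no cryptographic assumption.

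*Introduction.*—Which quantum speedups in computation give speedups in supervised learning from classical data? The first provable examples rested on Shor's algorithms [1, 2]. A general answer is harder to obtain, because labeled examples can help a classical algorithm evaluate an otherwise intractable function [3].

Yamasaki, Isogai, and Murao [4] gave a general sufficient condition. If

$$\{(f_N,\mathcal D_N)\}_N\in\mathsf{HeurFBQP}\setminus(\mathsf{HeurFBPP/poly}),\tag{1}$$

then the concepts $x\mapsto f_N(x)\cdot s$ can be learned under $\mathcal D_N$ quantumly but not classically. Condition (1) requires hardness on average, under the distribution of the data, and against algorithms with advice. The resulting concepts are hard to learn because they are already hard to evaluate.

Other general separations assume $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$ and also rest on hardness of evaluation [5–7]. Assumptions without advice have been used when the training data can be generated classically [8, 9], or when the learner must use a prescribed hypothesis class [10]. The published separations in which only the training is quantum use specific cryptographic problems [5, 11, 12]. Oliveira's unconditional separation concerns quantum examples and negligible correlation with the target [13]. Pérez-Guijarro [14] gave a necessary and sufficient condition in terms of complexity classes whose machines themselves receive training sets. To our knowledge, no condition on ordinary quantum computation has been shown to be both necessary and sufficient.

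In this work, we identify such a condition, given exponentially hard one-way functions. It is a worst-case condition on uniform algorithms, and it mentions neither data nor advice. The one-way function only needs to resist classical circuits, and the quantum learner never inverts it. Some classical assumption is unavoidable here: if quantum computations have small classical circuits, any advantage of QML implies $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Proposition 15).

*Formulation of learning tasks.*—We use the probably approximately correct (PAC) model of Ref. [4], recalled in Appendix A. A concept class exhibits an *advantage of QML* under a target distribution if learning and evaluation can both be done in quantum polynomial time, but not both in classical polynomial time with any hypothesis class.

Our concepts on $N$-bit inputs have the form

$$c_{H,\tau}(x)=A_{H,\tau}(x)\,F_{\mathrm{key}(H)}(x).\tag{2}$$

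Here $F_k$ is a pseudorandom function. The *header* $H$ is a string from which a quantum computer can compute the key $k$, and $\tau$ is a short auxiliary string. The *mask* $A_{H,\tau}$ is a Boolean function that equals 1 on most inputs. Nevertheless, any large enough polynomial-size set of inputs on which it equals 1 reveals $H$, up to a short list.

Under any distribution, therefore, the positive examples can either be memorized or be used to find the header. Every learner can find the header, and the quantum computer is needed only to turn it into the key.

*Advantage of QML from unguessable functions.*—A *quantum function* is a family $f_N:\Pi_N\to\mathbb F_2^{D}$, with inputs and outputs of polynomial length, that is computable with bounded error in quantum polynomial time on the promised inputs $\Pi_N$. It is *guessable* if a classical randomized polynomial-time algorithm $\mathcal G$ satisfies

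$$\Pr[\mathcal G(w)=f_N(w)]\ge 1/\mathrm{poly}(N)\quad\text{for all large $N$ and all }w\in\Pi_N.\tag{3}$$

Otherwise it is *unguessable*. Guessability is a randomized form of polynomial enumerability [15]. We call a distribution family *spread* if $\max_x\mathcal D_N(x)=N^{-\omega(1)}$, and *samplable* if a classical polynomial-time algorithm samples it.

**Theorem 1** (Exact condition for the advantage of QML). *Consider the following statements.*

*(i) Some concept class exhibits an advantage of QML under some target distribution.*

*(ii) Some quantum function is unguessable.*

*(iii) For every integer $a\ge1$, there is a class $\mathcal C$ of polynomial-size classical circuits with both of these properties.*

- *One polynomial-time quantum algorithm learns $\mathcal C$ under every distribution, from classical examples with random classification noise, and outputs a classical circuit.*
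- *Under every samplable spread distribution, every classical polynomial-time learning method, even with membership queries, has expected error at least $1/2-N^{-a}$ on some concept of $\mathcal C_N$, for infinitely many $N$.*

*Unconditionally, (iii) implies (i), and (i) implies (ii). If exponentially hard one-way functions exist, the three statements are equivalent, and the class in (iii) can be built from any unguessable function.*

Thus, under the classical assumption, the quantum hypothesis (1) is replaced by the weakest possible one. At the same time, the conclusion gains noise tolerance, classical evaluation, and nearly maximal hardness under all samplable spread distributions at once.

The classical assumption can be traded for a stronger quantum advantage.

**Theorem 2** (Weaker classical assumptions).

*(a) Suppose that ordinary one-way functions exist. If, for some $\alpha>0$, a quantum function violates (3) even with $2^{-N^\alpha}$ as the right-hand side, then statement (iii) holds.*

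*(b) Let $f$ be a quantum function with $\Pi_N=\{0,1\}^N$. Suppose that, for some constant $a_0$, no polynomial-size circuit family computes $f_N$ on a fraction $1-N^{-a_0}$ of the inputs. Then, with no further assumption, for every integer $a\ge1$ there is one class with both of these properties.*

- *It is quantumly efficiently learnable and evaluatable under every distribution, with random classification noise.*
- *Under every spread distribution, samplable or not, every polynomial-size classical learning method using random examples has expected error at least $1/2-N^{-a}$ on some concept, for infinitely many $N$.*

For the functions in part (b), Ref. [4] gives an advantage under the uniform distribution. Part (b) extends it to all spread distributions, including those on which $f$ itself is easy.

*New sources of the advantage of QML.*—Assume that exponentially hard one-way functions exist. Theorem 1 then has the following consequences.

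1. *Verifiable problems.* If a proposed value of $f_N(w)$ can be checked classically, then repeated guessing computes $f$. Such a function is therefore unguessable exactly when it has no worst-case randomized polynomial-time algorithm. Worst-case hardness of factoring, for example, is enough.
2. *Problems with one instance per size.* The prime factorization of $2^N-1$ can be stored in the advice, so it cannot satisfy (1). If no classical polynomial-time algorithm computes it, it still gives statement (iii).
3. *A universal learning task.* Appendix C defines one explicit quantum function $U$ that is unguessable whenever (i) holds. The class built from $U$ exhibits an advantage under the uniform distribution if any class exhibits one under any distribution.

*Protocol for preparing classical sample data.*—In the two-party demonstration of Ref. [4], the party preparing the data generally runs a quantum computation for each example. For Theorem 1, this party picks one instance $w$ and computes $f_N(w)$ once. It then forms the header as in Appendix B 3, with a secret length suited to the time budget of the classical competitor, and labels any number of inputs classically. The guarantee holds instance by instance: classical success on the tasks built from $w$ gives a procedure for guessing this particular $f_N(w)$ (Theorem 13).

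*Discussion and outlook.*—Theorem 1 explains the gap between computational and learning advantages. A learner can test candidate answers against its data, so it only needs a short list that contains the result of a quantum computation. Given exponentially hard one-way functions, the availability of such lists is the only obstacle to an advantage of QML.

Because of the classical assumption, Theorem 1 does not formally contain the theorem of Ref. [4]. Its lower bound concerns uniform learners, as it must if functions with small circuits are to be allowed. The concepts are artificial, and we have not optimized the polynomial running times. It remains open whether $\mathsf{PromiseBQP}\ne\mathsf{PromiseBPP}$ already implies the existence of an unguessable function.

## Methods

We outline the proof of Theorem 1 and the origin of its ingredients.

*Quantum learning.* Placing an encoding of a pseudorandom function's key among the labels is an established way to separate learning models [1, 16, 17]. Reserving part of the domain for the encoding fails when the distribution avoids that part. Our mask instead makes every positive example exclude some symbols from a polynomial-size alphabet. The header is then reconstructed, one prefix at a time, from the remaining symbols. This builds on the view of extractors as list-recoverable codes [18] and on list decoding in group testing [19].

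*Classical hardness.* The header hides a secret $z\in\mathbb F_2^\lambda$ as $z\oplus Rf_N(w)$, for a random matrix $R$. A successful classical learner distinguishes $Rf_N(w)$ from a random string. The Goldreich–Levin theorem [20], used as in Hirahara's direct-product generator [21], then guesses $f_N(w)$ with probability $2^{-\lambda}/\mathrm{poly}(N)$.

To reach (3), the secret must have only $O(\log N)$ bits. The generator of Ref. [22], built from an exponentially hard one-way function, would need $O(\log^2N)$ bits. We avoid this loss by observing that the reduction has time to tabulate the one-way function on inputs of logarithmic length. It can therefore draw seeds from a set on which the function is nearly regular, where a standard construction [23] applies. A public chain of such seeds lets one short secret unlock a long key.

*Necessity.* If quantum functions are guessable, a classical algorithm can produce a short list containing the quantum learner's predictions on a whole batch of inputs. The weighted majority algorithm [24] turns this list into a hypothesis. The use of short lists for prediction is related to the work of Amir, Beigel, and Gasarch [25].

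## Appendices

Appendix A gives the definitions and the cited tools. Appendix B proves that unguessable functions suffice, and Appendix C proves that they are necessary. Appendix D proves Theorem 2(b).

## Appendix A: Setting and definition

Algorithms are uniform, receive $1^N$, and obey their time bounds on all inputs. Quantum algorithms use a fixed finite universal gate set. Classical circuits are nonuniform and may be randomized. We treat uniform draws from explicitly listed sets as exact, since fair coins implement them with exponentially small error. Logarithms are to base 2.

### 1. PAC learning model

**Definition 3** (Efficient learnability and evaluatability [4]). A class $\mathcal C_N$ of functions $\{0,1\}^N\to\{0,1\}$ is efficiently learnable under $\mathcal D_N$ if an algorithm does the following for every $c\in\mathcal C_N$ and $0<\epsilon,\delta<1$. From independent examples $(x,c(x))$ with $x\sim\mathcal D_N$, in time $\mathrm{poly}(N,1/\epsilon,1/\delta)$, it outputs with probability at least $1-\delta$ a representation of a hypothesis $h$ with

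$$\mathrm{error}(h):=\Pr_{x\sim\mathcal D_N}[h(x)\ne c(x)]\le\epsilon .$$

The hypotheses are efficiently evaluatable if, given such a representation, an algorithm with a time bound of the same form computes $h(x)$ with probability at least $1-\delta$, on a set of inputs of mass at least $1-\epsilon$.

Under *random classification noise* [26], each label is flipped independently with an unknown probability $\eta\le(1-\rho)/2$. The learner knows $\rho>0$, and its time may also be polynomial in $1/\rho$.

**Definition 4** (Predictor). A predictor first receives random examples and, if allowed, makes adaptive membership queries to $c$. It then receives a fresh $x\sim\mathcal D_N$ and outputs a bit. Its expected error is the overall probability that this bit differs from $c(x)$.

The classical "learning methods" in Theorems 1 and 2 are arbitrary predictors. A learner and an evaluator, run with all four accuracy and confidence parameters equal to $1/(4t)$, form a predictor with expected error at most $1/t$. Taking $t=4$ and the uniform distribution proves (iii)⇒(i) in Theorem 1.

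### 2. Computational assumptions and tools

**Definition 5** (Quantum function). Let $\Pi_N$ be a set of strings whose common length is a polynomial in $N$, and let $D$ be a polynomial in $N$. A family $f_N:\Pi_N\to\mathbb F_2^D$ is a quantum function if a polynomial-time quantum algorithm outputs $f_N(w)$ with probability at least $2/3$ for every $w\in\Pi_N$.

Repetition makes the failure probability exponentially small. Membership in $\Pi_N$ need not be decidable.

**Definition 6** (One-way functions). Let $g:\{0,1\}^m\to\{0,1\}^{\mathrm{poly}(m)}$ be computable in classical polynomial time. It is one-way if polynomial-size classical circuits find a preimage of $g(z)$, for uniform $z$, with probability $m^{-\omega(1)}$. It is *exponentially hard* if, for some $\beta>0$ and all large $m$, circuits of size $2^{\beta m}$ do so with probability at most $2^{-\beta m}$.

We use the following published results.

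**(T1) Extractors [27].** There is a constant $C_1$ such that, for all integers $n\ge2b\ge2$, there is a map $\mathrm{Ext}:\{0,1\}^n\times[r]\to\{0,1\}^b$ with $r\le n^{C_1}$, computable in time $\mathrm{poly}(n)$, with the following property. If every value of $X$ has probability at most $2^{-2b}$ and $i\in[r]$ is independent and uniform, then $\mathrm{Ext}(X,i)$ is within statistical distance $1/10$ of uniform.

**(T2) Pseudorandomness [23, 28].** If one-way functions exist, there is a polynomial-time family $F_k:\{0,1\}^N\to\{0,1\}$, $k\in\{0,1\}^N$, that polynomial-size oracle circuits distinguish from a random function with advantage $N^{-\omega(1)}$. There is also one algorithm that expands $\lambda\le N$ random bits to $N$ bits in time $\mathrm{poly}(N)$, whose output is pseudorandom against polynomial-size circuits whenever $\lambda=N^{\Omega(1)}$.

**(T3) Goldreich–Levin theorem [20].** Suppose that an oracle agrees with $y\mapsto y\cdot v$ on a fraction at least $1/2+\zeta$ of $\mathbb F_2^n$. Then an algorithm running in time $\mathrm{poly}(n/\zeta)$ outputs a list that contains $v$ with probability at least $1/2$.

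**(T4) Leftover hash lemma [23].** If every value of $X$ has probability at most $p$, and $B$ is an independent uniform binary matrix with $j$ rows, then $(B,BX)$ is within distance $\sqrt{2^jp}$ of uniform.

**(T5) XOR lemma [29].** Suppose that every circuit of size $s$ errs on at least a fraction $\delta$ of the inputs of an $n$-bit Boolean function. Then circuits of size $s/\mathrm{poly}(n,t,1/\delta,1/\zeta)$ compute the XOR of $t$ independent copies with probability at most $1/2+(1-\delta)^t+\zeta$.

We also use Yao's conversion from distinguishing to predicting. Suppose that a test accepts $(y,\psi(y))$ with probability $\zeta$ more than it accepts $(y,u)$, where $u$ is a fair coin. Output $u$ if the test accepts $(y,u)$, and $1-u$ otherwise. The output equals $\psi(y)$ with probability $1/2+\zeta$.

## Appendix B: Advantage of QML from unguessable functions

### 1. Formulation of learning tasks

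Fix a polynomial header length $\ell$ and an inverse polynomial $\gamma$. Put

$$n=\max\{N,\ell,\lceil1/\gamma\rceil,C_2\},\qquad b=\lceil\log(\ell n^{2C_1}/\gamma)\rceil,$$

where the absolute constant $C_2$ is large enough that $2b\le n$. Let $\Sigma=\mathbb F_2^b$ and $K=|\Sigma|^2$. Then $|\Sigma|$ and $K$ are polynomial in $N$.

Take $\mathrm{Ext}$ from (T1). For a string $v$ of length at most $n$, define

$$\Gamma(v)=\{\mathrm{Ext}(v0^{n-|v|},i):i\in[r]\}.$$

For $H\in\{0,1\}^\ell$ and $\tau\in\Sigma$, define

$$T_{H,\tau}=\tau\oplus\bigcup_{j=1}^{\ell}\Gamma(H_1\cdots H_j),\qquad A_{H,\tau}(x)=\mathbf 1[\Gamma(x)\cap T_{H,\tau}=\emptyset].\tag{4}$$

The mask $A_{H,\tau}(x)$ is computable in classical polynomial time.

**Lemma 7** (Properties of the mask).

*(a) For every $H$ and $x$, a uniform $\tau$ gives $A_{H,\tau}(x)=0$ with probability at most $\gamma$.*

*(b) Given $W\subseteq\Sigma$ with $|W|\le|\Sigma|/2$, one can list in classical polynomial time all pairs $(H,\tau)$ with $T_{H,\tau}\subseteq W$. There are at most $K|\Sigma|$ of them.*

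*Proof.* (a) The mask vanishes only if $\tau$ is the sum of an element of $\Gamma(x)$ and an element of $T_{H,0}$. There are at most $\ell r^2\le\gamma|\Sigma|$ such sums.

(b) Fix $\tau$. Let $V_j$ consist of the $j$-bit strings all of whose nonempty prefixes $v$ satisfy $\Gamma(v)\subseteq\tau\oplus W$. Suppose that $|V_j|\ge K$. Then (T1) applies to a uniform element of $V_j$, padded with zeros. But the extractor's output lies in $\tau\oplus W$, so it is at distance at least $1/2$ from uniform, a contradiction. Hence $|V_j|<K$ for every $j$.

We obtain $V_{j+1}$ by testing the two extensions of each element of $V_j$. The required headers for this $\tau$ form $V_\ell$. Repeat for every $\tau$. ∎

**Definition 8** (Concept class). Let $\mathrm{key}:\mathcal V_N\to\{0,1\}^\kappa$ be a quantum function with $\mathcal V_N\subseteq\{0,1\}^\ell$. Let $(k,x)\mapsto F_k(x)\in\{0,1\}$ be computable with bounded error in quantum polynomial time on all inputs. The associated class $\mathcal C_N$ consists of the concepts (2) with $H\in\mathcal V_N$ and $\tau\in\Sigma$.

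If $F$ is computable in classical polynomial time, hardwiring $H$, $\tau$, and $\mathrm{key}(H)$ gives a polynomial-size circuit for each concept.

### 2. Construction of polynomial-time quantum algorithm for learning

Set $\theta_0=\epsilon/(2K)$ and $\zeta=\rho\epsilon/(4|\Sigma|)$. Let $M$ be a sufficiently large polynomial in $N$, $1/\epsilon$, $1/\rho$, and $\log(2/\delta)$.

**Algorithm 1** (Learning the class in Definition 8).

1. Draw $M$ noisy examples $(x_i,y_i)$. The first candidate is the table that equals 1 exactly on the inputs that occur at least $\theta_0M/2$ times and have majority label 1.
2. For each multiple $\hat\eta$ of $\zeta/6$ in $[0,1/2]$, form
$$W_{\hat\eta}=\Big\{\sigma\in\Sigma:\ \frac1M\sum_{i=1}^M(y_i-\hat\eta)\,\mathbf 1[\sigma\in\Gamma(x_i)]\le\frac\zeta2\Big\}.$$
If $|W_{\hat\eta}|\le|\Sigma|/2$, apply Lemma 7(b) to it.
3. For each listed pair $(H',\tau')$, run the amplified quantum algorithm for $\mathrm{key}$ on $H'$, obtaining $k'\in\{0,1\}^\kappa$. Add $A_{H',\tau'}F_{k'}$ to the candidates.
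4. Draw $M$ fresh noisy examples. Output a candidate that disagrees with the fewest of them.

**Theorem 9** (Quantumly efficient learnability). *Algorithm 1 efficiently learns the class in Definition 8 under every distribution, with random classification noise. Its hypotheses are quantumly efficiently evaluatable. They are classical circuits if $F$ is computable in classical polynomial time.*

*Proof.* Let $c=c_{H,\tau}$ be the target. Put

$$p=\Pr_{x\sim\mathcal D_N}[c(x)=1\text{ and }\mathcal D_N(x)<\theta_0].$$

We first show that, with probability at least $1-\delta/2$, some candidate has error at most $\epsilon/2$.

Suppose that $p\le\epsilon/2$. At most $1/\theta_0$ inputs have mass at least $\theta_0$, and at most $2/\theta_0$ inputs occur at least $\theta_0M/2$ times. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every input of the first kind is of the second kind, and every input of the second kind has the correct majority label. The table then has error at most $p$.

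Suppose that $p>\epsilon/2$. Let $X$ be distributed as $x$ conditioned on the event defining $p$. Every value of $X$ has probability below $\theta_0/p<1/K$, so (T1) applies to $X$ padded with zeros. Let $Z$ be the set of symbols that the extractor then outputs with probability at most $1/(2|\Sigma|)$. We have $|Z|/(2|\Sigma|)\le1/10$, that is, $|Z|\le|\Sigma|/5$.

Write $p_\sigma=\Pr[c(x)=1\text{ and }\sigma\in\Gamma(x)]$. By (4) and the definition of $Z$,

$$p_\sigma=0\quad(\sigma\in T_{H,\tau}),\qquad p_\sigma\ge\frac{\epsilon}{4|\Sigma|}\quad(\sigma\notin Z).$$

The empirical mean in step 2 has expectation

$$(1-2\eta)p_\sigma+(\eta-\hat\eta)\Pr[\sigma\in\Gamma(x)].$$

Fix a grid point with $|\hat\eta-\eta|\le\zeta/6$. With probability at least $1-\delta/4$, all $|\Sigma|$ means are within $\zeta/6$ of their expectations. They are then at most $\zeta/3$ on $T_{H,\tau}$ and at least $2\zeta/3$ outside $Z$. Hence

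$$T_{H,\tau}\subseteq W_{\hat\eta}\subseteq Z,$$

and $(H,\tau)$ is listed. Step 3 computes its key with probability at least $1-\delta/4$, in which case $c$ itself is a candidate. Listed headers outside $\mathcal V_N$ only contribute additional candidates.

Finally, a candidate $h$ disagrees with a noisy label with probability $\eta+(1-2\eta)\,\mathrm{error}(h)$. The number of candidates is bounded by a polynomial independent of $M$. With probability at least $1-\delta/2$, all amplified evaluations in step 4 are correct and all disagreement probabilities are estimated within $\rho\epsilon/4$. The output then has error at most $\epsilon/2$ above that of the best candidate. Every step takes polynomial time. ∎

### 3. Provable hardness for any polynomial-time classical algorithm

We start with a known multi-bit form of (T3) [20, 21], and include its proof to fix the parameters.

**Lemma 10** (Reconstruction). *Let $v\in\mathbb F_2^n$. Suppose that a randomized test distinguishes $(R,Rv)$ from $(R,u)$ with advantage at least $\xi$, where $R\in\mathbb F_2^{\lambda\times n}$ and $u\in\mathbb F_2^\lambda$ are independent and uniform. Then a fixed algorithm, given $n,\lambda,\xi$ and using $\mathrm{poly}(n\lambda/\xi)$ time and runs of the test, outputs $v$ with probability at least $2^{-\lambda}/\mathrm{poly}(n\lambda/\xi)$.*

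*Proof.* Guess the sign of the advantage. Consider the hybrids in which the first $j$ bits come from $Rv$ and the others from $u$. For some $j$, hybrids $j$ and $j-1$ differ by at least $\zeta=\xi/\lambda$. Guess this $j$.

Yao's conversion predicts $R_j\cdot v$ from the row $R_j$ with probability at least $1/2+\zeta$. It uses the other rows, the string $u$, the coins of the test, and the bits $R_i\cdot v$ for $i<j$. Sample and fix the other rows, $u$, and the coins. With probability at least $\zeta$, the success probability over $R_j$ remains at least $1/2+\zeta/2$.

Guess the $j-1$ required bits, which succeeds with probability at least $2^{-\lambda}$. Apply (T3) and output a random element of its list. ∎

The next lemma applies the hashing construction for regular one-way functions [23] to the most common preimage size.

**Lemma 11** (Generator on a set of good seeds). *Let $g$ be exponentially hard. There is a rational $\beta'>0$ such that the following holds for all large $m$, with $\Delta=\lfloor\beta'm\rfloor$. In time $2^{O(m)}$, one can compute a nonempty set $X\subseteq\{0,1\}^m$ and the dimensions of three binary matrices $B=(B_0,B_1,B_2)$ such that*

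$$G_B(z)=(B_0\,g(z),\,B_1z,\,B_2z)$$

*has $m+1$ bits. For uniform $B$ and uniform $z\in X$, circuits of size $2^\Delta$ distinguish $(B,G_B(z))$ from uniform with advantage at most $2^{-\Delta}$.*

*Proof.* Tabulate $g$. Choose $d\in\{0,\dots,m\}$ maximizing the size of

$$X=\{z:2^d\le|g^{-1}(g(z))|<2^{d+1}\}.$$

Then $|X|\ge2^m/(m+1)$. A random guess inverts $g$ with probability at least $2^{d-m}/(m+1)$, so $m-d\ge\beta m-\log(m+1)$. Give the three matrices

$$b_0=m-d-3\Delta,\qquad b_1=\max\{d-3\Delta,0\},\qquad b_2=d+3\Delta+1-b_1$$

rows. These numbers sum to $m+1$, and $1\le b_2\le6\Delta+1$. For $\beta'\le\beta/4$ and large $m$, also $b_0\ge0$.

We replace the three output blocks by uniform strings, beginning with the last. Suppose that replacing $B_2z$ changes the acceptance probability by at least $\xi=2^{-\Delta-1}$. Then, for at least a fraction $\xi/2$ of the pairs $(z,B_1)$, the conditional change is at least $\xi/2$. Apply Lemma 10 with $v=z$, letting the test sample $B_0$ itself, and then fix all coins.

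This gives a deterministic circuit $J$ of size at most $2^{C\Delta}$ that recovers $z$ from $(g(z),B_1,B_1z)$ with probability at least $2^{-C\Delta}$. Here $C$ is an absolute constant, because every fixed polynomial in $m$ is eventually below $2^\Delta$.

Fix $y\in g(X)$ and $B_1$, and let $Y$ be the set of preimages of $y$ that $J$ recovers. Distinct elements of $Y$ have distinct values of $B_1z$. Hence, for uniform $u\in\mathbb F_2^{b_1}$, the string $J(y,B_1,u)$ is a preimage of $y$ with probability at least

$$|Y|\,2^{-b_1}\ge|Y|/|g^{-1}(y)|.$$

The right-hand side is the conditional recovery probability of $J$. Averaging, we invert $g$ on a uniform input with probability at least $2^{-C\Delta}/(m+1)$. For $\beta'\le\beta/(2C)$, this contradicts Definition 6.

Next, given $g(z)$, the string $z$ is uniform on at least $2^d$ values. By (T4), replacing $B_1z$ costs at most $2^{-3\Delta/2}$, and it costs nothing if $b_1=0$.

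Finally, every value of $g(z)$ has probability at most $(m+1)2^{d+1-m}$. By (T4), replacing $B_0g(z)$ costs at most $\sqrt{2(m+1)}\,2^{-3\Delta/2}$. The three costs sum to at most $2^{-\Delta}$ for large $m$. ∎

In the following lemma, the decoding time is one fixed polynomial, while the sampling time may depend on the desired security.

**Lemma 12** (A short secret unlocks a long key). *Suppose that exponentially hard one-way functions exist. There is a classical polynomial-time map*

$$\mathrm{Dec}:\{0,1\}^N\times\{0,1\}^{N^2}\to\{0,1\}^N$$

*with the following property. For every constant $a'$, there are $\lambda=O(\log N)$ and a classical polynomial-time sampler of triples $(z,e,k)$ such that, for all large $N$:*

1. *$z\in\{0,1\}^\lambda$ and $\mathrm{Dec}(z0^{N-\lambda},e)=k$.*
2. *There is a random pair $(e^*,k^*)$, with $k^*$ uniform and independent of $e^*$, that circuits of size $N^{a'}$ distinguish from $(e,k)$ with advantage at most $N^{-a'}$.*

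*With ordinary one-way functions, the same holds with $\lambda=\lceil N^{\alpha'}\rceil$, for any rational $0<\alpha'<1$.*

*Proof.* Apply Lemma 11 with $m=\lambda=O(\log N)$ large enough that $2^\Delta\ge N^{a'+3}$. The sampler computes $X$ in time $2^{O(m)}=\mathrm{poly}(N)$. It independently draws a uniform $B$, a uniform $k\in\{0,1\}^N$, and uniform $z_0,\dots,z_N\in X$. It sets $z=z_0$ and

$$e_i=G_B(z_{i-1})\oplus(z_i,k_i),\qquad i=1,\dots,N.$$

The string $e$ encodes $(m,B,e_1,\dots,e_N)$ and is padded to $N^2$ bits, which is possible for large $N$.

From $z_{i-1}$ and $e_i$, one computes $(z_i,k_i)$. Iterating this step defines $\mathrm{Dec}$, which returns $0^N$ if $e$ is malformed or specifies $m>N$. Decoding does not use $X$, and its time bound does not depend on $a'$.

For property 2, let hybrid $i$ replace $e_1,\dots,e_i$ by independent uniform strings. In hybrid $i-1$, the seed $z_{i-1}$ enters $(e,k)$ only through $G_B(z_{i-1})$. Fix all randomness other than $B$ and this seed. A distinguisher between hybrids $i-1$ and $i$ then becomes a distinguisher for Lemma 11 of size $N^{a'}+O(N^2)\le2^\Delta$.

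The total advantage is therefore at most $N2^{-\Delta}\le N^{-a'}$. Hybrid $N$ is the required pair $(e^*,k^*)$.

With ordinary one-way functions, let $e$ encode only $\lambda$, and let $\mathrm{Dec}$ expand a uniform $z$ to $N$ bits by (T2). ∎

We now specialize Definition 8. Let $f_N:\Pi_N\to\mathbb F_2^D$ be any quantum function, and let $F$ be the pseudorandom family of (T2). A valid header is a tuple

$$H=(w,R,u,e)\in\Pi_N\times\mathbb F_2^{N\times D}\times\mathbb F_2^N\times\{0,1\}^{N^2},$$

and its key is

$$\mathrm{key}(H)=\mathrm{Dec}\big(u\oplus Rf_N(w),\,e\big).\tag{5}$$

This is a quantum function, so Theorem 9 applies to the resulting class. The class depends on neither the distribution nor the classical learner.

For a distribution $\mathcal D_N$ and a bound $s$ on the number of labels seen, define

$$\Lambda_N(\theta)=\Pr_{x\sim\mathcal D_N}[\mathcal D_N(x)\le\theta],\qquad L_N=\sup_{\theta>0}\frac{(1-\gamma)\Lambda_N(\theta)-s\theta}{2}.\tag{6}$$

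For comparison, memorizing $M$ examples and guessing on unseen inputs has expected error at most $(\Lambda_N(\theta)+e^{-M\theta})/2$ on every Boolean function. The next theorem thus says that classical learners can do little better than memorization unless they can guess $f$.

**Theorem 13** (Classical hardness). *Let $\mathcal D$ be samplable, and let $a$ be a positive integer. Let $P$ be a classical polynomial-time predictor using at most $s=s(N)$ examples and membership queries in total. There is a classical polynomial-time algorithm $\mathcal G$ such that the following holds for all large $N$ and all $w\in\Pi_N$. If $P$ has expected error at most $L_N-N^{-a}$ on every concept whose header begins with $w$, then*

$$\Pr[\mathcal G(w)=f_N(w)]\ge2^{-\lambda}/\mathrm{poly}(N),$$

*where $\lambda$ is as in the relevant case of Lemma 12.*

*Proof.* Write $\xi=N^{-a}$. For a header $H$ and a Boolean function $\psi$, let $E(H,\psi)$ be the following experiment. Draw $\tau$ uniformly, run $P$ with target $A_{H,\tau}\psi$ under $\mathcal D_N$, and output 1 if the prediction is wrong.

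Choose $a'>a$ such that $E(H,F_k)$, as a function of $(H,k)$, has randomized circuits of size at most $N^{a'}$ for large $N$. The header length, the mask, and $F$ are already fixed, so this choice does not depend on the sampler of Lemma 12. Now take that sampler with parameter $a'$.

For $R\in\mathbb F_2^{\lambda\times D}$ and $v\in\mathbb F_2^\lambda$, define a test $\mathcal T_w(R,v)$ as follows. Sample $(z,e,k)$ and form

$$H=(w,\,R,\,z\oplus v,\,e),$$

where $R$ and $z\oplus v$ are extended by zeros to $N$ rows. Output $E(H,F_k)$. This is a uniform classical polynomial-time test, and it never evaluates $f$.

If $v=Rf_N(w)$, then (5) gives $\mathrm{key}(H)=k$. The target in the experiment is then a concept of the class, so

$$\Pr[\mathcal T_w(R,Rf_N(w))=1]\le L_N-\xi.\tag{7}$$

Now let $R$ and $v$ be independent and uniform. Then $(R,z\oplus v)$ is uniform and independent of $(e,k)$. By Lemma 12, replacing $(e,k)$ by $(e^*,k^*)$ changes the acceptance probability by at most $\xi/4$ for large $N$.

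The key is now uniform and independent of the header. By (T2), replacing $F_{k^*}$ by a random function $\Phi$ changes the probability by at most another $\xi/4$. Both bounds hold for all $w$ at once, because the security statements are against circuits. In the second replacement, $e^*$ is fixed by averaging.

In the resulting experiment, let $Q$ be the set of at most $s$ inputs whose labels $P$ has seen. If the test input $x$ lies outside $Q$ and $A_{H,\tau}(x)=1$, its label is a fair coin independent of the prediction. The input $x$ is independent of $(H,\tau,Q)$, and $\tau$ is independent of $H$. Restricting to inputs of mass at most $\theta$ and using Lemma 7(a), we get

$$\Pr[x\notin Q\text{ and }A_{H,\tau}(x)=1]\ge(1-\gamma)\Lambda_N(\theta)-s\theta$$

for every $\theta>0$. The error in this experiment is therefore at least $L_N$. It follows that

$$\Pr[\mathcal T_w(R,v)=1]\ge L_N-\xi/2.\tag{8}$$

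By (7) and (8), the test has advantage at least $\xi/2$. Lemma 10 gives $\mathcal G$. ∎

*Proof of (ii)⇒(iii) in Theorem 1, and of Theorem 2(a).* Build the class from the given $f$, with $\gamma=N^{-a}$. Theorem 9 gives the quantum learner.

Let $\mathcal D$ be samplable and spread. Taking $\theta=\max_x\mathcal D_N(x)$ in (6) gives $L_N\ge(1-\gamma)/2-N^{-\omega(1)}$. Hence

$$L_N-N^{-a-1}\ge\tfrac12-N^{-a}$$

for large $N$. Suppose that a classical predictor had expected error below $1/2-N^{-a}$ on all concepts for all large $N$. Theorem 13, with exponent $a+1$, would then guess $f_N(w)$ with probability $2^{-\lambda}/\mathrm{poly}(N)$ for all large $N$ and all $w\in\Pi_N$.

With exponentially hard one-way functions, $\lambda=O(\log N)$, so $f$ would be guessable. With ordinary one-way functions, choose $\alpha'<\min\{\alpha,1\}$, so that the probability eventually exceeds $2^{-N^\alpha}$. In each case this contradicts the hypothesis on $f$. ∎

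## Appendix C: Necessity of unguessable functions

We define the universal quantum function $U$. An input of $U_n$ consists of $n$ quantum circuits, each with a padded description of $n$ bits, and an index $i\in[n^2]$. Let $q_1,\dots,q_n$ be their acceptance probabilities, and put

$$\vartheta_i=\frac13+\frac{i}{3n^2}.$$

The promise is that $|q_j-\vartheta_i|>1/(9n^2)$ for all $j$. The output is the vector $(\mathbf 1[q_j>\vartheta_i])_{j=1}^n$. Estimating each $q_j$ by repetition shows that $U$ is a quantum function.

Each circuit violates the promise for at most one $i$. For any $n$ circuits, a uniform $i$ therefore satisfies the promise with probability at least $1-1/n$.

**Theorem 14** (Classical learning from guessing). *If $U$ is guessable, then every class that is quantumly efficiently learnable and evaluatable under a distribution is classically efficiently learnable under that distribution, with classical circuits as hypotheses.*

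*Proof.* Let $\mathcal G$ guess $U_n$ with probability at least $1/p(n)$, for an integer polynomial $p$. Given $\epsilon$ and $\delta$, put $t=\lceil18/(\epsilon\delta)\rceil$.

The quantum learner and evaluator form a predictor with expected error at most $1/t$. Draw its examples $S$ in advance, and let $q(S,x)$ be its probability of predicting 1 on $x$. For every target $c$,

$$\mathbb E_{S,x}\,|q(S,x)-c(x)|\le1/t.\tag{9}$$

From $(S,x)$, we can classically write down a quantum circuit with acceptance probability $q(S,x)$. Choose $n=\mathrm{poly}(N,t)$ large enough that these descriptions fit in $n$ bits, that the guarantee on $\mathcal G$ applies, and that $L=np(n)$ satisfies

$$\frac{3\log L+1}{n}+e^{-n}\le\frac{\epsilon\delta}{2}.$$

Consider the following experiment. Draw $S$, independent inputs $x_1,\dots,x_n\sim\mathcal D_N$, and a uniform $i\in[n^2]$. Run $\mathcal G$ independently $L$ times on the $n$ corresponding circuits and $i$. This produces a list of $L$ vectors in $\{0,1\}^n$ without using any label $c(x_j)$.

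Except with probability at most $1/n+e^{-n}$, the list contains the vector $v$ with $v_j=\mathbf 1[q(S,x_j)>\vartheta_i]$. If $v_j\ne c(x_j)$, then $|q(S,x_j)-c(x_j)|\ge1/3$. By (9), the number $m^*$ of such positions has expectation at most $3n/t$.

Now predict $c(x_1),\dots,c(x_n)$ in order by weighted majority [24]. Each list entry starts with weight 1, and its weight is halved whenever it disagrees with a revealed label. Each mistake multiplies the total weight by at most $3/4$. If $v$ is in the list, the number $\mu$ of mistakes therefore satisfies $2^{-m^*}\le L(3/4)^\mu$, and hence $\mu\le3(m^*+\log L)$.

The probability of a mistake at a uniformly random position $j$ is thus at most

$$\frac9t+\frac{3\log L+1}{n}+e^{-n}\le\epsilon\delta.\tag{10}$$

The classical learner samples and fixes $S$, $i$, $j$, the labeled examples at all positions other than $j$, and the coins of all runs of $\mathcal G$. On input $x$, its hypothesis $h$ sets $x_j=x$, computes the list, and returns the weighted majority prediction at position $j$.

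This deterministic computation uses only stored labels, so the learner can output it as a circuit of size $\mathrm{poly}(N,t)$. By (10), $\mathbb E[\mathrm{error}(h)]\le\epsilon\delta$. Markov's inequality gives $\mathrm{error}(h)\le\epsilon$ with probability at least $1-\delta$. ∎

This proves (i)⇒(ii) and completes the proof of Theorem 1. Combined with the theorem of Ref. [4], it also shows that condition (1) implies (ii). We finally compare our conditions with familiar ones.

**Proposition 15** (Relation to standard assumptions).

*(a) If $\mathsf{PromiseBQP}\subseteq\mathsf{PromiseBPP/log}$, there is no advantage of QML.*

*(b) If some quantum function has no polynomial-size classical circuits, then $U$ is unguessable.*

*(c) If every quantum function has polynomial-size classical circuits and $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no advantage of QML.*

*Proof.* (a) The output bits of $U$ form a $\mathsf{PromiseBQP}$ problem with one input length for each $n$. Guessing the advice and amplifying shows that $U$ is guessable. Apply Theorem 14.

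(b) Suppose that $U$ is guessable, and let $f$ be a quantum function. Under any distribution on promised pairs $(w,j)$, the amplified algorithm for $f$ predicts the bit $f_N(w)_j$ without examples. The proof of Theorem 14 gives a circuit with error at most $1/3$, with a polynomial size bound independent of the distribution. By the minimax theorem, some distribution over such circuits is correct with probability at least $2/3$ on every promised pair. The majority of polynomially many suitable draws is correct on all of them.

(c) Consider the quantum function that maps a circuit with acceptance probability outside $(1/3,2/3)$ to its likelier output. Take its classical circuits and fix a good sample $S$ in (9). This shows that every concept of a quantumly learnable and evaluatable class is within error $3/t$ of a circuit of size $\mathrm{poly}(N,t)$. If $\mathsf{NP}\subseteq\mathsf{BPP}$, we can efficiently minimize the empirical error over all circuits of that size. By Hoeffding's inequality and a union bound, a polynomial sample gives error at most $4/t$ with probability at least $1-\delta$. ∎

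## Appendix D: Advantage under all spread distributions without cryptography

We prove Theorem 2(b) by replacing the pseudorandom function with a Nisan–Wigderson construction [30] based on $f$.

*Proof of Theorem 2(b).* We first amplify the hardness. By hypothesis, there is an infinite set $I$ of lengths along which computing $f_N$ on a fraction $1-N^{-a_0}$ of the inputs requires size $N^{\omega(1)}$. Pad the output length $D$ to a power of two. The Boolean function $(w,j)\mapsto f_N(w)_j$ then requires superpolynomial size along $I$ to reach error below $\delta_0=N^{-a_0}/D$.

Let $\varphi:\{0,1\}^n\to\{0,1\}$ be the XOR of $\lceil N/\delta_0\rceil$ copies of this function, so that $N\le n\le\mathrm{poly}(N)$. It is computable in quantum polynomial time on all inputs. By (T5), along $I$, polynomial-size circuits agree with $\varphi$ on at most a fraction $1/2+N^{-\omega(1)}$ of the inputs.

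Next we define the class. Let $q$ be the least power of two with $q\ge n^2$. A key $k=(Y,\pi)\in\{0,1\}^\kappa$ consists of a table $Y\in\{0,1\}^{n\times q}$ and the coefficients of an affine map $\pi:\mathbb F_2^N\to\mathbb F_2^{n\log q}\cong[q]^n$. Set

$$F_k(x)=\varphi\big(Y_{1,\pi(x)_1},\dots,Y_{n,\pi(x)_n}\big).$$

A header is any tuple $H=(w_1,\dots,w_\kappa,u)$ with $w_j\in\{0,1\}^n$ and $u\in\{0,1\}^\kappa$. Its key has bits $u_j\oplus\varphi(w_j)$. Take the class of Definition 8 with $\gamma=N^{-a}$. Theorem 9 gives the quantum learner and evaluator.

For the lower bound, let $\mathcal D$ be spread, and let $P$ be a polynomial-size predictor with examples $x_1,\dots,x_s$ and test input $x$. Choose $k$, $\tau$, and the $w_j$ independently and uniformly, and set $u_j=k_j\oplus\varphi(w_j)$. We bound the expected error on this random concept, for $N\in I$.

Replace the bits $u_j$ by independent fair coins, one at a time, keeping the labeling rule $A_{H,\tau}F_k$. In step $j$, fix everything except $(w_j,u_j)$, and hardwire the values of $F_k$ on the $s+1$ inputs. The indicator of a wrong prediction is then a polynomial-size circuit in $(w_j,u_j)$. By Yao's conversion and the hardness of $\varphi$, each step changes the error by $N^{-\omega(1)}$. After all $\kappa$ steps, $H$ is independent of $k$.

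Since $\mathcal D$ is spread, $x$ differs from every $x_i$ except with probability $N^{-\omega(1)}$. For $x_i\ne x$, the values $\pi(x_i)$ and $\pi(x)$ are independent and uniform. They agree in at least $d$ coordinates with probability at most $\binom nd q^{-d}\le n^{-d}$. Choose a constant $d$ with $sn^{-d}=o(\gamma)$.

By Lemma 7(a), with probability at least $1-\gamma-o(\gamma)$, we have $A_{H,\tau}(x)=1$, and every $\pi(x_i)$ agrees with $\pi(x)$ in fewer than $d$ coordinates. This event does not depend on $Y$. On this event, fix everything except

$$y=(Y_{1,\pi(x)_1},\dots,Y_{n,\pi(x)_n}),$$

which remains uniform.

The test label is $\varphi(y)$, and each training label depends on fewer than $d$ bits of $y$. The prediction is therefore a polynomial-size circuit in $y$, so it is wrong with probability at least $1/2-N^{-\omega(1)}$.

Altogether, the expected error on the random concept is at least $(1-\gamma)/2-o(\gamma)$. This exceeds $1/2-N^{-a}$ for all large $N\in I$, and some concept attains at least the average. ∎
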